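# Fully Dynamic Exact $k$-means++ Seeding

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a set of points in a metric space, $D^\ell$-sampling picks $k$ centers one at a time, each with probability proportional to the $\ell$-th power of its distance to the earlier centers. The case $\ell=2$ is the seeding step of $k$-means++. We study how fast one can maintain a solution with exactly this distribution while points are inserted and deleted.

For constant $\ell$, we achieve expected amortized update time $O(k\log^8(N\Delta))$ on every sequence of at most $N$ updates fixed in advance. Here $\Delta$ is the aspect ratio, and distance evaluations and real arithmetic take unit time. The earlier algorithm of Yoshida and Ito has update time quadratic in $k$ and handles only insertions in random order. Our bound is optimal up to logarithmic factors: even in Euclidean space of dimension $O(\log k)$, some sequence forces $\Omega(k)$ expected center changes per update. If the updates may depend on earlier outputs, we show that the optimal update time in general metric spaces is instead $k^2$, up to factors polylogarithmic in $N$.

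## 1 Introduction

*$D^\ell$-sampling* is a standard method for choosing $k$ centers from a finite set $X$ in a metric space with distance $\delta$, where $\ell\ge1$. For a nonempty set $Z$, let

$$\mathrm{cost}^\ell_Z(X):=\sum_{x\in X}\delta(x,Z)^\ell,\qquad \delta(x,Z):=\min_{z\in Z}\delta(x,z).$$

The first center is uniform in $X$. Given the current centers $Z$, the next one is $x$ with probability $\delta(x,Z)^\ell/\mathrm{cost}^\ell_Z(X)$. We write $\mathcal D(X)$ for the distribution of the resulting set of $k$ centers. If $|X|\le k$, the output is $X$ itself. For $\ell=2$ this is $k$-means++ seeding [2], whose expected approximation ratio in Euclidean space is at most $5(\ln k+2)$ [12].

Data sets change as records arrive and are withdrawn, and a new run on $n$ points takes $\Theta(nk)$ distance evaluations. We would like to obtain the result of a new run without paying for it. We call a dynamic algorithm *exact* if, for every fixed sequence of insertions and deletions, its output after each update has distribution $\mathcal D(X)$ for the current set $X$. Fixing the sequence in advance is the usual *oblivious adversary* model.

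Yoshida and Ito [16] showed that deleting a random point moves $\mathcal D(X)$ by only $O(k/n)$ in total variation distance on average. From this average sensitivity bound they obtained an exact algorithm in $\mathbb R^d$ with amortized update time $O(dk+(k+\log n)k\log n)$, provided that points are only inserted and arrive in random order. Their algorithm is fast because its output rarely changes.

For arbitrary updates, the output cannot change rarely. Consider two distant regular simplices with $k$ vertices each, and repeatedly insert and delete the center of the first. When present, this point is selected early with constant probability. It then makes every vertex of its simplex less attractive, and $\Omega(k)$ selections move to the other simplex. A fast algorithm must therefore redo much of an adaptive $k$-step process after every update. Even on $O(k)$ points, doing this directly takes time $\Theta(k^2)$.

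### 1.1 Our contributions

Throughout, $\ell\ge1$ is a constant, and the input starts empty and undergoes at most $N$ updates. Distance evaluations and operations on real numbers take unit time.

**Oblivious adversary** Our main result is an exact algorithm with expected amortized update time $O(k\log^8(N\Delta))$ in any metric space of aspect ratio at most $\Delta$ (Section 4). It writes out all $k$ centers after every update. In $\mathbb R^d$, the bound becomes $O(dk\log^8(N\Delta))$. Compared with [16], it allows deletions, drops the random-order assumption, and removes the $k^2$ term, at the price of the logarithmic factors.

The dependence on $k$ is optimal up to these factors. On some sequence in $\mathbb R^{O(\log k)}$, every exact algorithm changes $\Omega(k)$ centers per update in expectation (Appendix A.1).

**Adaptive adversary** Suppose that each update may depend on earlier outputs, and that the output must have distribution $\mathcal D(X)$ conditioned on the updates. We show that $\Omega(k^2)$ distance evaluations per update are then necessary in general metric spaces, even when all distances are $1$ or $2$ (Appendix A.2). Expected amortized time $O(k^2\log^3N)$ suffices (Section 5). Both lower bounds are unconditional.

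**Techniques** Each point receives one exponential clock, which makes the output a deterministic function of the current points and their clocks (Section 2). A sampling hierarchy confines the computation to a pool of $k\cdot\mathrm{polylog}(N\Delta)$ points (Section 3). This alone gives update time quadratic in $k$.

The main step is to replay the whole process on the pool in near-linear time. We show that every point that could be selected soon has already used a constant fraction of its clock, and that a ball containing no center contains only logarithmically many such points. Each point therefore has to watch only a few others. The set of points that could be selected soon is unstable under updates, so we maintain a relaxation of it that changes slowly in the amortized sense.

### 1.2 Related work

**Dynamic clustering** Constant-factor approximations for metric $k$-median and $k$-means can be maintained with update time near-linear in $k$. Bhattacharya et al. [6] achieve this with near-quadratic query time, and later algorithms maintain the centers explicitly with polylogarithmic recourse [5, 9]. These algorithms have better worst-case ratios than $k$-means++, but do not reproduce its distribution. Our layers in Section 3 follow the successive sampling of Mettu and Plaxton [13], rebuilt lazily as in [6].

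**Implementations of $k$-means++** Makarychev, Reddy, and Shan [12] express $k$-means++ as an exponential race in order to parallelize it. We use the same continuous-time process, with one clock per point as in the next reaction method for chemical systems [1]. Cohen-Addad et al. [8] sample quickly from an approximation of the distribution. Shah, Agrawal, and Jaiswal [15] use rejection sampling with an updatable data structure. Each of their seedings takes time $\widetilde O(\beta k^2d)$, where the data-dependent parameter $\beta$ is unbounded in general.

**Machine unlearning** Pan et al. [14] delete a point from a $k$-means++ solution by rerunning from the step at which it was selected. This is fast for random deletions, and for other deletions under assumptions on the data. Our adaptive requirement is an exact version of the kind of guarantee studied by Gupta et al. [10]. All our guarantees concern outputs, not internal states.

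**Random greedy algorithms** Lemma 2.4 is analogous to the sparsity of the residual graph in the random greedy algorithm for maximal independent set [7]. That algorithm underlies dynamic algorithms for independent sets [4] and $k$-center [3]. The latter work also separates oblivious from adaptive adversaries for approximate clustering.

## 2 $D^\ell$-sampling with exponential clocks

In this section, we describe the process that our algorithms simulate and prove the properties that make a fast simulation possible.

We assume $2\le k\le N$. Arithmetic, elementary functions, and drawing a uniform real number take unit time. Every insertion creates a new item, even if its location was used before.

Let $Y$ be a nonempty finite set of points. Give each $x\in Y$ an independent *clock* $E_x\sim\mathrm{Exp}(1)$, and let $E_*$ be the smallest one. The *run on $Y$* is defined as follows. The point with clock $E_*$ *fires* at time $0$. Let $Z_t$ be the set of points that have fired by time $t$. The *load* of any point $x$ of the metric space is

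$$\Lambda_x(t):=E_*+\int_0^t\delta(x,Z_s)^\ell\,ds .$$

A point $x\in Y$ fires when its load reaches $E_x$, and its load is constant afterwards. The run continues until all points have fired. For $|Y|\ge k$, let $\tau(Y)$ be the time of the $k$-th firing. Ties have probability zero, and we ignore them.

**Lemma 2.1.** *For $|Y|\ge k$, the first $k$ points to fire have distribution $\mathcal D(Y)$. The time between the $j$-th and $(j+1)$-st firings is $\xi_j/\mathrm{cost}^\ell_Z(Y)$, where $Z$ consists of the first $j$ fired points and the $\xi_j$ are independent $\mathrm{Exp}(1)$ variables.*

*Proof.* Let $R_x$ be independent $\mathrm{Exp}(1)$ variables and let $r_x>0$. The minimum $s$ of $R_x/r_x$ is exponential with rate $\sum_y r_y$, and it is attained by $x$ with probability $r_x/\sum_y r_y$. Given $s$ and the minimizer, the other residuals $R_y-r_ys$ are again independent $\mathrm{Exp}(1)$ variables. Apply this first with $r_x=1$, and then after each firing with $R_x=E_x-\Lambda_x$ and $r_x=\delta(x,Z)^\ell$. $\square$

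Two runs *agree up to time $t$* if they have the same firings and loads on $[0,t]$.

**Lemma 2.2.** *Let $\emptyset\ne Y'\subseteq Y$, and let $\Lambda'$ denote loads in the run on $Y'$ with the same clocks. The following are equivalent, and they imply that the two runs agree up to time $t$.*

1. *No point of $Y\setminus Y'$ fires by time $t$ in the run on $Y$.*
2. *$E_x>\Lambda'_x(t)$ for all $x\in Y\setminus Y'$.*

*Proof.* Under either condition, the smallest clock belongs to $Y'$. The two runs then evolve identically until the first time $s$ at which $E_x=\Lambda'_x(s)$ for some $x\in Y\setminus Y'$. At that time, $x$ fires in the run on $Y$. Each condition says that this does not happen by time $t$. $\square$

Next, we estimate loads without running the process. For $\lambda\ge0$, define

$$a_x:=E_x^{1/\ell},\qquad b_x(t):=\Lambda_x(t)^{1/\ell},\qquad g_\lambda(x):=\min_{y\in Y}\bigl(a_y+\lambda\,\delta(x,y)\bigr).$$

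**Lemma 2.3.** *For $t=\lambda^\ell$ and every point $x$, we have $b_x(t)\le g_\lambda(x)$ and $g_{2\lambda}(x)\le4b_x(t)$.*

*Proof.* The value $b_x(t)$ is the $L^\ell$ norm of the function that equals $1$ on $[-E_*,0)$ and $\delta(x,Z_s)$ for $s\in[0,t]$. Since $|\delta(x,Z_s)-\delta(y,Z_s)|\le\delta(x,y)$, Minkowski's inequality gives

$$|b_x(t)-b_y(t)|\le\lambda\,\delta(x,y).$$

Every $y\in Y$ has $b_y(t)\le a_y$, which proves the first claim.

For the second, let $z$ be the point of $Z_t$ closest to $x$. The distance $\delta(x,Z_s)$ is nonincreasing in $s$, so $\lambda\delta(x,z)\le b_x(t)$. As $z$ has fired, $a_z=b_z(t)\le b_x(t)+\lambda\delta(x,z)\le2b_x(t)$. Hence $a_z+2\lambda\delta(x,z)\le4b_x(t)$. $\square$

By concavity of $1-e^{-u}$, a clock $E$ satisfies

$$\Pr[E\le u\mid E\le Ru]\ge1/R\qquad(u>0,\ R\ge1).\tag{1}$$

This implies that a ball without a center contains few points that are close to firing.

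**Lemma 2.4.** *Fix $Y$, $t\ge0$, $R>1$, and $L>0$. With probability at least $1-|Y|^2e^{-L}$, every $x\in Y$ satisfies*

$$\bigl|\{y\in Y:\ \delta(x,y)<\delta(x,Z_t),\ E_y\le R\,\Lambda_y(t)\}\bigr|\le RL .$$

*Proof.* Fix $x,z\in Y$ and let $B=\{y\in Y:\delta(x,y)<\delta(x,z)\}$. Condition on the clocks in $Y\setminus B$, a set that contains $z$. This fixes the loads $\Lambda'_y(t)$ of the run on $Y\setminus B$. Condition further on the set

$$H=\{y\in B:E_y\le R\,\Lambda'_y(t)\}.$$

The clocks in $H$ remain independent. If $|H|>RL$, then by (1) the probability that $E_y>\Lambda'_y(t)$ for all $y\in H$ is at most $(1-1/R)^{RL}\le e^{-L}$.

Now suppose that the claimed inequality fails for $x$, and let $z$ be the point of $Z_t$ closest to $x$. No point of $B$ has fired by time $t$. By Lemma 2.2, $\Lambda_y(t)=\Lambda'_y(t)<E_y$ for all $y\in B$, and so $|H|>RL$. Thus the event just bounded occurs for the pair $(x,z)$. A union bound over pairs completes the proof. $\square$

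## 3 Reduction to a small pool

In this section, we maintain a small set $P\subseteq X$ whose run gives the same centers as the run on $X$, together with a test that certifies this.

Fix the update sequence, and give each point a clock when it is inserted. Let $L\ge c\ln N$ be an integer, where $c$ is a large constant. We say that an event holds *with high probability* if it fails with probability at most $\mathrm{poly}(N,L)\,e^{-L/2}$, for a polynomial that does not depend on $c$.

During the first $k$ updates, we simply output $X$. The remaining updates are divided into *epochs* of $k$ updates each.

### 3.1 Layers

We partition $X$ into a *buffer* and a family of *clusters*, arranged in layers $1,\dots,h-1$. For $i\le h$, let $U_i$ be the union of the buffer and the clusters in layers $i,\dots,h-1$. An inserted point joins the buffer. A deleted point is removed from its cluster or from the buffer.

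---

**Algorithm 1:** BUILD$(i)$

1. Set $n_i\leftarrow|U_i|$. If $n_i\le16k$, set $h\leftarrow i$, make $U_i$ the buffer, and return.
2. Draw $4kL$ points from $U_i$ uniformly with replacement.
3. Take the $\lceil n_i/2\rceil$ points of $U_i$ closest to the sample. Let $\nu_i$ be the largest of their distances to it.
4. Group these points by their closest sampled point. The groups are the clusters of layer $i$.
5. Let $U_{i+1}$ be the remaining points, and call BUILD$(i+1)$.

---

We call BUILD$(1)$ on $X$ at the start of the first epoch. At the start of each later epoch, we call BUILD$(i)$ for the smallest $i$ such that at least $n_i/16$ updates have occurred since BUILD$(i)$ last ran. The index $i=h$ always qualifies. Hence the buffer has at most $16k$ points when an epoch begins. Clusters in layer $i$ have diameter at most $2\nu_i$.

**Lemma 3.1.** *We have $h=O(L)$, and the layers can be maintained in amortized time $O(kL^2)$. With high probability, at all times, every $i<h$ and every nonempty $Z\subseteq X$ with $|Z|\le k$ satisfy*

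$$\mathrm{cost}^\ell_Z(X)\ge\frac{n_i}{8}\Bigl(\frac{\nu_i}{2}\Bigr)^\ell .$$

*Proof.* Whenever BUILD$(i+1)$ runs, fewer than $n_i/16$ updates have occurred since BUILD$(i)$ last ran. Thus $n_{i+1}\le9n_i/16$, and $h=O(\log N)$.

Suppose that an epoch starts with BUILD$(i)$, and that $u\ge n_i/16$ updates have occurred since its previous execution. Then $|U_i|\le17u$, so the call takes time $O(kLu)$ including recursion. Summing over the $O(L)$ values of $i$ gives the amortized bound.

For the last claim, consider one execution that builds layer $i$, and let $U$ be the set $U_i$ at that moment. Let $\mu$ be the smallest radius for which at most $k$ closed balls cover at least $3n_i/4$ points of $U$. Here the balls may be centered at any points of the update sequence. Fix such a family of balls.

Call a ball heavy if it contains at least $n_i/(4k)$ points of $U$. The heavy balls together cover at least $n_i/2$ points. The sample meets every heavy ball except with probability $ke^{-L}$, and in that case $\nu_i\le2\mu$.

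By minimality of $\mu$, for every $Z$ as in the statement, more than $n_i/4$ points of $U$ have distance at least $\mu\ge\nu_i/2$ from $Z$. The layer is rebuilt within $n_i/16+k\le n_i/8$ updates. Until then, at least $n_i/8$ of these points remain in $X$. $\square$

### 3.2 Thresholds

At the start of an epoch, let $c_C$ be the size of a nonempty cluster $C$ in layer $i$. We give its points the *threshold*

$$p_C:=8^{\ell+1}\Bigl(\frac{L}{c_C}+\frac{k+L}{n_i}\Bigr).$$

If the size of $C$ drops below $c_C/2$, we call $C$ *open* and raise the threshold of its points to $\infty$ for the rest of the epoch. Buffer points have threshold $\infty$. The *pool* $P$ consists of the points of $X$ whose clock is at most their threshold.

The layers and thresholds are independent of the clocks, and no threshold decreases within an epoch.

We say that the *test passes at time $t$* if, in every layer $i$, every cluster $C$ that received a threshold and is not open satisfies

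$$\min_{y\in C\cap P}a_y+2\nu_i\,t^{1/\ell}\le p_C^{1/\ell}.\tag{2}$$

The minimum of the empty set is $\infty$.

**Lemma 3.2.** *The pool has the following properties.*

1. *At most $2k$ points enter it during an epoch. With high probability, $|P|=O(kL^3)$ at all times.*
2. *If $P\neq\emptyset$ and the test passes at time $t$, then the runs on $P$ and $X$ agree up to time $t$.*
3. *With high probability, the test passes at time $\tau(X)$ whenever $|X|>k$.*

*Proof.* (1) An epoch has at most $k$ insertions. When a cluster opens, it has fewer remaining points than it has lost during the epoch. Hence openings add at most $k$ further points.

There are $O(kL^2)$ clusters, so the expected pool size at the start of an epoch is at most $16k+\sum_Cc_Cp_C=O(kL^3)$. Given the layers, points belong to the pool independently, and a Chernoff bound applies.

(2) A point $x\in X\setminus P$ belongs to a cluster $C$ that is not open. Apply Lemma 2.3 to the run on $P$. By (2) and the diameter bound, $b_x(t)\le p_C^{1/\ell}<a_x$ in that run. Lemma 2.2 gives the claim.

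(3) A cluster that is not open has at least $c_C/2$ points. Its smallest clock is therefore at most $2L/c_C$, except with probability $e^{-L}$. In that case, the point with this clock belongs to $P$.

For the variables of Lemma 2.1, we have $\mathbf E\,e^{\xi_j/2}=2$. Markov's inequality gives $\sum_{j<k}\xi_j\le2k+L$, except with probability $e^{-L/2}$. Together with Lemma 3.1, this yields

$$(2\nu_i)^\ell\,\tau(X)\le16\cdot4^\ell\,\frac{k+L}{n_i}.$$

Now (2) follows from $(u+v)^\ell\le2^{\ell-1}(u^\ell+v^\ell)$. We finish by a union bound over updates and clusters. $\square$

We store each cluster in a search tree ordered by clock. As long as $|P|=O(kL^3)$, maintaining the layers and the pool and evaluating the test once per update take amortized time $O(kL^4)$.

## 4 Dynamic $D^\ell$-sampling against an oblivious adversary

In this section, we prove our main result.

**Theorem 4.1.** *Let $\ell\ge1$ be a constant, and let $N$ and $\Delta$ be given. Suppose that distances between points present at the same time lie in $[1,\Delta]$. There is an algorithm such that, for every fixed sequence of at most $N$ insertions and deletions starting from the empty set,*

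- *after each update, it outputs a set with distribution exactly $\mathcal D(X)$, and*
- *for every $T$, the first $T$ updates take expected total time $O(Tk\log^8(N\Delta))$.*

Set $L=\lceil c\ln(N\Delta)\rceil$, and let $m=O(kL^3)$ be the bound on $|P|$ from Lemma 3.2. Define

$$\lambda_j:=2^je^{-L}/\Delta,\qquad t_j:=\lambda_j^\ell\qquad(j=0,\dots,J),$$

where $J=O(L)$ is the first index with $\lambda_J\ge L$. In Section 4.1, we maintain a set $S_j$ that contains every point that fires by time $t_j$ in the run on $P$. In Section 4.2, we use these sets to replay the run.

### 4.1 Active sets

For $x,y\in P$ and $1\le j\le J$, we say that

- $y$ *beats* $x$ at level $j$ if $a_y+\lambda_j\delta(x,y)<a_x$, and
- $y$ *crushes* $x$ at level $j$ if $a_y+\lambda_j\delta(x,y)<a_x/8$.

We maintain an *active set* $S_j$ satisfying

$$\{x\in P:\text{no point of }P\text{ beats }x\}\ \subseteq\ S_j\ \subseteq\ \{x\in P:\text{no point of }P\text{ crushes }x\}.\tag{3}$$

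At the start of an epoch, $S_j$ is the set of unbeaten points. After each update, we first bring the pool up to date and discard any deleted point. We then add the unbeaten points to $S_j$ and *evict* the crushed ones. All other points keep their status. The gap between beating and crushing makes evictions rare.

**Lemma 4.2.** *With high probability, every level has $O(kL^2)$ evictions in every epoch.*

*Proof.* Condition on the layers. Number the states of an epoch $s=0,\dots,k$, with state $0$ at its start. A point evicted in state $s$ was not crushed in state $s-1$, so it is crushed by a point that has just entered the pool. At most $2k$ points enter during the epoch. It therefore suffices to show that, for every $s$, $j$, and $y$, the point $y$ crushes $O(L^2)$ of the points evicted from $S_j$ in state $s$.

With high probability, all clocks lie in $[e^{-L},L]$. The values $a_x$ then lie in $O(L)$ fixed intervals $(\alpha,2\alpha]$, where $\alpha$ is a power of two. Fix $s$, $j$, $y$, and $\alpha$.

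Let $Q$ be the set of points $x$ that are present in state $s$, have threshold at least $(\alpha/2)^\ell$ in that state, and satisfy $\lambda_j\delta(x,y)\le\alpha/4$. For $x\in Q$, let $\sigma(x)$ be the first state of the epoch in which $x$ is present with threshold at least $(\alpha/2)^\ell$. Order $Q$ by $\sigma$, breaking ties by insertion time. Neither $Q$ nor this order depends on the clocks.

Suppose that $x$ is evicted in state $s$, is crushed by $y$, and has $a_x\in(\alpha,2\alpha]$. Then $\lambda_j\delta(x,y)<a_x/8\le\alpha/4$. The threshold of $x$ is at least $E_x>\alpha^\ell$, so $x\in Q$. Since $x$ was active, it was an unbeaten pool point in some state $s'$ with $\sigma(x)\le s'<s$.

We claim that no $x'\in Q$ preceding $x$ has $a_{x'}\le\alpha/2$. Such a point belongs to the pool in all states from $\sigma(x')$ to $s$, including state $s'$. Moreover,

$$a_{x'}+\lambda_j\delta(x,x')\le\alpha/2+\alpha/4+\alpha/4<a_x ,$$

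so $x'$ would have beaten $x$ in state $s'$. This proves the claim.

Now condition on the set $H=\{x\in Q:a_x\le2\alpha\}$. By (1), each member of $H$ independently has $a_x\le\alpha/2$ with probability at least $4^{-\ell}$. Except with probability $e^{-L}$, the initial segment of $H$ containing no such member has length at most $4^\ell L$. By the claim, this segment contains all the evicted points under consideration.

Summing over $\alpha$ gives $O(L^2)$. A union bound over epochs, $s$, $j$, $y$, and $\alpha$ completes the proof. $\square$

For each level $j$ and each $x\in P$, we store the numbers of pool points that beat and crush $x$. We also store a balanced search tree $\mathcal T_{j,x}$ that holds $S_j$ ordered by distance from $x$.

**Lemma 4.3.** *With high probability, these structures take time $O(k^2L^8)$ in every epoch.*

*Proof.* Building them at the start of an epoch takes time $O(Jm^2\log m)$. When a point enters or leaves the pool, we update the counters and trees in time $O(Jm\log m)$. This happens at most $3k$ times. After each update, a scan of the counters finds all status changes in time $O(Jm)$.

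Each addition to or eviction from $S_j$ takes time $O(m\log m)$. The number of additions is at most the final size of $S_j$ plus the numbers of evictions and deletions. By Lemma 4.2, each level thus has $O(m+kL^2)=O(kL^3)$ changes. The total is $O(J\cdot kL^3\cdot m\log m)=O(k^2L^8)$. $\square$

### 4.2 Replaying the run

After every update, we recompute the run on $P$ from the beginning. For each unfired point $x$, we keep its distance $D_x$ to the fired points, the time $s_x$ at which $D_x$ last changed, and the load $\Lambda_x(s_x)$. A priority queue holds the predicted firing times

$$s_x+\bigl(E_x-\Lambda_x(s_x)\bigr)/D_x^\ell .$$

---

**Algorithm 2:** REPLAY

1. If $|P|<k$, fail. Otherwise, fire the point with the smallest clock, and initialize the distances and the queue.
2. If the earliest predicted time is at most $t_0$, fail.
3. For $j=1,\dots,J$:
   - (a) For each unfired $x\in P$, use $\mathcal T_{j,x}$ to list $W_x=\{y\in S_j:\delta(x,y)<D_x\}$. For this iteration, register $x$ as a *follower* of each $y\in W_x$.
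   - (b) While the earliest predicted time is at most $t_j$, fire the corresponding point $y$. If $k$ points have now fired, return them and the current time. Otherwise, update the data and queue entry of each unfired follower $x$ of $y$ with $\delta(x,y)<D_x$.
4. Fail.

---

**Lemma 4.4.** *If REPLAY does not fail, it returns the first $k$ points of the run on $P$ and the time $\tau(P)$. With high probability, whenever $|X|>k$, it does not fail, it takes time $O(kL^6)$, and the test passes at time $\tau(P)$.*

*Proof.* We show by induction on the firings that all values $D_x$ are correct. If they are correct so far, the queue gives the next firing of the run on $P$. Suppose that this is the firing of $y$ at time $t\in(t_{j-1},t_j]$. Lemma 2.3 gives

$$a_y=b_y(t)\le g_{\lambda_j}(y).$$

Hence $y$ is unbeaten at level $j$, and $y\in S_j$ by (3). If its firing decreases $D_x$, then $\delta(x,y)<D_x$ already held at time $t_{j-1}$. Thus $x$ follows $y$ and is updated. This proves the first statement.

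By Lemma 3.2, with high probability the test passes at time $\tau(X)$, and the runs on $P$ and $X$ agree up to this time. In particular, $|P|\ge k$ and $\tau(P)=\tau(X)$. The second firing in the run on $X$ occurs by time $t_0$ with probability at most $N\Delta^\ell t_0\le Ne^{-L}$. The load of an unfired point grows at rate at least $1$, so $\tau(X)\le\max_xE_x\le L\le t_J$ with high probability. On these events, REPLAY does not fail.

It remains to bound $|W_x|$ in iteration $j$. A point $y\in S_j$ is not crushed. Since $\lambda_j=2\lambda_{j-1}$, Lemma 2.3 for the run on $P$ gives

$$a_y\le8\,g_{\lambda_j}(y)\le32\,b_y(t_{j-1}).$$

Iteration $j$ is reached only if $t_{j-1}<\tau(P)$, so the two runs agree at time $t_{j-1}$. In terms of the run on $X$, we obtain

$$W_x\subseteq\bigl\{y\in X:\ \delta(x,y)<\delta(x,Z_{t_{j-1}}),\ E_y\le32^\ell\Lambda_y(t_{j-1})\bigr\}.$$

The set $X$ and the time $t_{j-1}$ do not depend on the clocks. We may therefore apply Lemma 2.4 and take a union bound over updates and levels. With high probability, $|W_x|\le32^\ell L$ always.

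Each iteration then performs $O(mL)$ tree and queue operations. The total time is $O(JmL\log m)=O(kL^6)$. $\square$

### 4.3 Proof of Theorem 4.1

After each update, we update the layers, the pool, and the active sets. If $|X|\le k$, we output $X$. Otherwise, we call REPLAY. If it succeeds and the test passes at the returned time, we output the returned points. In any other case, we compute the first $k$ firings of the run on $X$ directly, in time $O(Nk)$.

By Lemmas 3.2 and 4.4, for $|X|>k$ the output always consists of the first $k$ points of the run on $X$. By Lemma 2.1, it has distribution $\mathcal D(X)$.

At most $T/k$ epochs begin during the first $T$ updates. By Section 3 and Lemmas 4.3 and 4.4, with high probability each takes time $O(k^2L^8)$. On every outcome, an update takes time $\mathrm{poly}(N,L)$. For large enough $c$, the exceptional outcomes therefore add $O(1)$ expected time per update. The expected total is $O(TkL^8)$. $\square$

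The output depends only on the current points and their clocks. Hence, for a fixed update sequence, the outputs after a point is deleted have the same *joint* distribution as if it had never been inserted.

## 5 Dynamic $D^\ell$-sampling against an adaptive adversary

In this section, the metric space is fixed, but the adversary chooses each update after seeing the earlier outputs. It sees nothing else. Let $X_t$ be the input after $t$ updates.

**Definition 5.1.** An algorithm is *adaptively exact* if, for every such adversary and every $t$, its $t$-th output has distribution $\mathcal D(X_t)$ conditioned on the first $t$ updates.

**Theorem 5.2.** *For constant $\ell\ge1$ and at most $N$ updates starting from the empty set, there is an adaptively exact algorithm with expected amortized update time $O(k^2\log^3N)$ in any metric space.*

*Proof.* Maintain the layers and thresholds with $L=\lceil c\ln N\rceil$, storing each cluster in an array. After every update with $|X|>k$, draw new clocks for all points, but reveal only those of the pool. Skipping through each array by geometric random variables takes time $O(kL^2+|P|)$.

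Compute the first $k$ firings on $P$ directly, in time $O(k|P|)$, and output them if the test passes at time $\tau(P)$. If $|P|<k$ or the test fails, draw the other clocks from their conditional distributions and compute the run on $X$.

Given the entire past and all random choices made for the layers, the output has distribution $\mathcal D(X)$. Consequently, the sequence of updates and outputs is independent of the random choices for the layers. To analyze update $t$, we may thus condition on the first $t$ updates and treat them as fixed. The new clocks are independent of these updates, so Lemma 3.2 applies. With high probability, $|P|=O(kL^3)$ and the test passes. The expected amortized time is $O(k^2L^3)$. $\square$

## 6 Conclusion

We have determined, up to logarithmic factors, the expected amortized update time of exact $D^\ell$-sampling in general metric spaces for constant $\ell$. It is linear in $k$ against an oblivious adversary when the aspect ratio is polynomially bounded, and quadratic in $k$ against an adaptive one.

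Two questions remain about Theorem 4.1: whether its dependence on $\Delta$ can be removed, and whether its bound can hold for each individual update. Our quadratic lower bound uses a general metric, so the adaptive problem in Euclidean space is also open.

## A Lower bounds

In this appendix, $\ell\ge1$ is a constant and $k$ is sufficiently large.

### A.1 Oblivious adversary

**Theorem A.1.** *There are a set $Y$ of $2k$ points and a further point $w$ in $\mathbb R^{O(\log k)}$, with aspect ratio $O(k)$, such that every coupling of $Z\sim\mathcal D(Y)$ and $Z'\sim\mathcal D(Y\cup\{w\})$ has $\mathbf E|Z\triangle Z'|=\Omega(k)$. Hence every exact algorithm that maintains its centers explicitly has expected amortized update time $\Omega(k)$.*

*Proof.* Let $e_0,\dots,e_k$ be orthonormal vectors. Set $A=\{e_1,\dots,e_k\}$, $B=A+ke_0$, $Y=A\cup B$, and $w=0$.

By the Johnson–Lindenstrauss lemma [11], any $n$ Euclidean points embed in dimension $O(\eta^{-2}\log n)$ with all distances preserved up to a factor $1\pm\eta$. We use it to pass to dimension $O(\log k)$ while preserving $\ell$-th powers of distances up to a factor $1\pm0.001$. Let $\rho=2^{\ell/2}\ge\sqrt2$.

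On either input, with probability $1-o(1)$, the first two centers are one point of $A$ and one point of $B$. Condition on such a pair, and measure time from the second firing. The residual clocks are independent $\mathrm{Exp}(1)$ variables. For each fixed $u$, with probability $1-o(1)$, each of $A$ and $B$ has $(1-e^{-u}+o(1))k$ residual clocks below $u$.

The load of an unfired point of $Y$ grows at a rate in $[0.999\rho,1.001\rho]$, with one exception: after $w$ fires, points of $A$ have rate at most $1.001$. Until it fires, $w$ has rate at least $0.999$.

On input $Y$, with probability $1-o(1)$, each of $A$ and $B$ has between $0.51k$ and $0.52k$ fired points at time $0.72/\rho$. The first $k$ firings have then occurred, so $|Z\cap B|\le0.52k$.

On input $Y\cup\{w\}$, the point $w$ fires by time $0.01/\rho$ with probability at least $\gamma:=1-e^{-0.00999/\rho}$. In that case, by time $0.8/\rho$, the load of each point of $A$ has grown by at most

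$$1.001\,(0.01+0.8/\sqrt2)<0.577.$$

Outside an event of probability $o(1)$, at most $0.44k$ points of $A$ have then fired, and between $0.54k$ and $0.555k$ points of $B$. Fewer than $k$ points have fired in total, so $|Z'\cap B|\ge0.54k$.

Under any coupling, we thus have $|Z\triangle Z'|\ge0.02k$ with probability at least $\gamma-o(1)$. For the last statement, insert $Y$ and then alternately insert and delete $w$ for at least $2k$ updates. $\square$

### A.2 Adaptive adversary

**Theorem A.2.** *Consider algorithms that access the metric only by evaluating distances. For every adaptively exact algorithm, there are a metric with nonzero distances in $\{1,2\}$ and a sequence of $\Theta(k^2)$ updates on which it makes $\Omega(k^2)$ expected distance evaluations per update.*

*Proof.* We first show that, on any fixed update sequence $u_1,u_2,\dots$, the outputs are independent. Let $\mathcal E$ be an event of positive probability determined by the first $t-1$ outputs. Consider the adversary that plays $u_1,\dots,u_{t-1}$, and then plays $u_t$ if $\mathcal E$ holds and a different legal update otherwise. Conditioning on the updates being $u_1,\dots,u_t$ is the same as conditioning on $\mathcal E$. By Definition 5.1, the $t$-th output has distribution $\mathcal D(X_t)$ given $\mathcal E$, which proves independence.

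Let

$$n=\lceil100\cdot4^{\ell+1}k^2\rceil,\qquad p=\frac1{100k},\qquad M=\binom k2 .$$

Draw a graph $G$ on $n$ points, including each edge independently with probability $p$. Adjacent points have distance $1$, and all other pairs have distance $2$. This is a metric. Insert all the points, and then delete and reinsert one fixed point $n$ times. There are $3n$ updates.

Let $Z^1,\dots,Z^n$ be the outputs after the reinsertions, and let $F$ be the set of pairs of points contained in some $Z^r$. We bound the expected number of edges in $F$ from both sides.

*Lower bound.* Fix $G$. Each step of $D^\ell$-sampling selects a given point with conditional probability at most $2^\ell/(n-k)\le2^{\ell+1}/n$. A given pair therefore lies in $Z^r$ with probability at most $\pi:=4^{\ell+1}k^2/n^2$. By independence, the expected number of pairs of $Z^r$ that occur in no earlier $Z^{r'}$ is at least $M(1-n\pi)\ge0.99M$. Thus $\mathbf E|F|\ge0.99nM$.

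Let $q$ be the number of distance evaluations. Condition on the algorithm's random choices and the answers it receives. These determine $F$, and each pair that was not evaluated is still an edge with probability $p$. Hence

$$\mathbf E|F\cap E(G)|\ge p\,(0.99nM-\mathbf E\,q).\tag{4}$$

*Upper bound.* By a Chernoff bound, all degrees of $G$ are at most $1.1pn$, except with probability $ne^{-\Omega(k)}=o(p)$. Fix such a graph, and suppose that $D^\ell$-sampling has chosen $i<k$ centers. At most $1.1ipn\le0.011n$ edges join them to the other points. The current cost is therefore at least

$$2^\ell(n-k-0.011n)\ge1.9n.$$

An unchosen point adjacent to a center has sampling weight $1$. The next center thus has at most $1.1ip/1.9$ neighbors among the earlier centers in expectation. Summing over $i$ and including the exceptional graphs, each $Z^r$ spans at most $0.6pM$ edges in expectation. Hence

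$$\mathbf E|F\cap E(G)|\le0.6\,pnM.\tag{5}$$

Combining (4) and (5) gives $\mathbf E\,q\ge0.39nM$. For some graph $G$, the expected number of evaluations per update is therefore at least $0.13M=\Omega(k^2)$. $\square$
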